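# Likelihood Gains from Component Splitting in Latent Class Models

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A *latent class* (LC) model describes categorical data as a mixture of components, within each of which the observed variables are independent. Its parameters are normally fitted with the EM algorithm [2], which may stop at a poor local maximum. One remedy is to grow the model, by replacing a component with two similar ones and restarting EM from there. This raises the questions of when such a split can increase the likelihood, and by how much.

Karčiauskas, Jensen and Kočka [6, Theorem 1] state that a model whose log-likelihood is not maximal can, with probability 1, be improved by splitting a component into two parts of equal weight. Their outline of proof relies on two variables being dependent within a component. That such a pair exists with probability 1 is asserted without proof, and it is not evident, because the model is itself fitted to the data. No lower bound on the gain is given. The approach is continued in the thesis [5], whose full text we have not been able to consult. Splitting criteria for other models [4], [8], [12] also rest on second derivatives, and give nothing when these vanish. Lindsay's gradient criterion [7] supplies a useful new component, but does not place it near an existing one.

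In this paper, we strengthen the theorem of [6] in two ways, both for complete data. First, we remove the probabilistic qualification by allowing unequal weights. If the model is not maximal, and either has positive parameters or has weights that EM leaves unchanged, then an improving split of any prescribed radius $\epsilon\le 1/2$ can be found in polynomial time. The gain per record of the split component is at least $\delta^2\epsilon^{O(\log 2N)}$, where $\delta$ is the misfit of that component and $N$ is the number of distinct records. Second, for equal weights and the same models, we prove that the exceptional tables without empty cells lie in a set of codimension at least three. This holds for all models simultaneously, and extends to tables with empty cells if the weights are fitted and the model has at most $N-5$ free parameters. Examples show that the first bound is optimal up to the constant in the exponent, and that the equal-weight statement is false without restrictions.

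## 2 Component Splitting

### 2.1 Notation and Definitions

The variables $D_1,\dots,D_k$ have finite state spaces $X_1,\dots,X_k$. Put $X=\prod_jX_j$ and $r=\sum_j(|X_j|-1)$. A *state indicator* is a function $x\mapsto\mathbf 1[x_j=a]$ on $X$. The data $\mathbf D$ consists of a set $S\subseteq X$ of $N$ distinct records with positive counts $n(x)$. The total count is $n$, and $q(x)=n(x)/n$ is the empirical distribution.

A model $LC$ with components $h_1,\dots,h_m$ defines $p=\sum_iw_i\theta_i$, where $w_i>0$ and each $\theta_i$ is a product distribution on $X$. It has $m(r+1)-1$ free parameters. We assume $p>0$ on $S$. The log-likelihood $LL(\mathbf D|LC)=\sum_{x\in S}n(x)\ln p(x)$ is *maximal*, over all LC models, exactly when $p=q$.

The count assigned to $h_i$ and, if it is positive, the empirical distribution within $h_i$ are
$$n_i=\sum_{x\in S}n(x)\frac{w_i\theta_i(x)}{p(x)},\qquad \mu_i(x)=\frac{n(x)}{n_i}\frac{w_i\theta_i(x)}{p(x)}\quad(x\in S).$$
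We call $LC$ *positive* if all $\theta_i$ are positive on $X$. It has *fitted weights* if $n_i=nw_i$ for all $i$. Every fixed point of maximum likelihood EM has fitted weights.

Total variation distance is denoted by $TV$. An *$\epsilon$-split* of $h_i$ replaces $w_i\theta_i$ by $(1-\lambda)w_i\theta'+\lambda w_i\theta''$. Here $0<\lambda<1$, and $\theta',\theta''$ are product distributions whose factors are each within $TV$ distance $\epsilon$ of the corresponding factor of $\theta_i$. The split is *even* if $\lambda=1/2$, as required in [6]. Its *gain* is $LL(\mathbf D|LC^*)-LL(\mathbf D|LC)$, where $LC^*$ is the new model. Throughout, $0<\epsilon\le1/2$.

### 2.2 Theoretical Properties of Splitting with Free Weights

**Theorem 1** *Let $d=\lceil\log_2 4N\rceil$.*

*(a) If $n_i>0$ and $\mu_i\ne\theta_i$, then $h_i$ has an $\epsilon$-split with gain at least*
$$n_i\,TV(\mu_i,\theta_i)^2\,\epsilon^{107d}.$$

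*(b) Suppose $LL(\mathbf D|LC)$ is not maximal. If $LC$ is positive, then (a) applies to every component. If $LC$ has fitted weights, then some $\epsilon$-split has gain at least*
$$\frac nm\,TV(q,p)^2\,\epsilon^{107d}>0.$$

For fixed $\epsilon$, the factor $\epsilon^{107d}$ is inverse polynomial in $N$. It does not depend on the number of variables, their cardinalities, or the smallest parameter.

The proof uses the standard noise operator [10]. Truncated inclusion-exclusion is used as in Even et al. [3]. The idea of inverting noise on a low-degree test function comes from work on population recovery [9], [1].

**Proof.** Write $\theta=\theta_i$, $\mu=\mu_i$ and $\delta=TV(\mu,\theta)$, and let $\theta^{(j)}$ be the $j$-th factor of $\theta$. Let $\Omega$ be the support of $\theta$ and $U\subseteq\Omega$ the support of $\mu$. Then $|U|\le N$ and $\theta(\Omega\setminus U)\le\delta$. Probabilities, expectations, inner products and norms are taken under $\theta$.

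*Step 1: splitting towards a record.* For $x,y\in\Omega$ define
$$\theta^y=\bigotimes_j\big((1-\epsilon)\theta^{(j)}+\epsilon\mathbf 1_{y_j}\big),\qquad K(x,y)=\frac{\theta^y(x)}{\theta(x)}=\prod_j\Big(1-\epsilon+\epsilon\frac{\mathbf 1[x_j=y_j]}{\theta^{(j)}(y_j)}\Big).$$
We have $0\le K(x,y)\le K(y,y)$ and $1\le K(y,y)\le1/\theta(y)$. Put
$$F(y)=\sum_{x\in U}\mu(x)K(x,y),\qquad \gamma(y)=\frac{F(y)-1}{K(y,y)},\qquad\gamma=\max_{y\in U}\gamma(y)<1.\tag{1}$$

The operator $(Tg)(y)=\sum_x\theta^y(x)g(x)$ is the tensor product of the operators $(1-\epsilon)\mathbb E_j+\epsilon I$, where $\mathbb E_j$ averages over the $j$-th variable. So it is self-adjoint, has eigenvalues in $(0,1]$, and fixes constants. With $f=\mu/\theta$ we have $F=Tf$, and
$$\sum_y\mu(y)(F(y)-1)=\langle f-1,T(f-1)\rangle>0.\tag{2}$$
Hence $\gamma>0$.

Take $y\in U$ attaining $\gamma$, and split with $\theta'=\theta$, $\theta''=\theta^y$ and $\lambda=\gamma/(2K(y,y))$. The function $u=\lambda(K(\cdot,y)-1)$ satisfies $|u|\le\gamma/2$ and $\sum\mu u=\gamma^2/2$. The split multiplies $p(x)$ by $1+b(x)u(x)$ for $x\in U$, where $b=w_i\theta/p\in(0,1]$, and does not affect other records. Since $\ln(1+bu)\ge b\ln(1+u)\ge b(u-u^2)$,
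$$\text{gain}\ \ge\ n_i\sum\mu\,(u-u^2)\ \ge\ n_i\gamma^2/4.\tag{3}$$
As $d\ge2$, part (a) will follow from $\gamma\ge\delta\epsilon^{53d}$.

*Step 2: choosing variables.* Fix $y^0\in U$ with $\mu(y^0)-\theta(y^0)\ge\delta/N$. Let $z_j=\mathbf 1[x_j\ne y^0_j]$ and $a_j=\mathbb Ez_j$. Call $j$ *large* if $a_j>1/2$, and *small* otherwise. For a set $A$ of indices, call $(z_j)_{j\in A}$ a *pattern*, and put $M=\sum_{j\in A}z_j$. At most $N$ patterns occur on $U$, and the others have total probability at most $\delta$.

We claim that $A$ can be chosen with at most $d$ large indices and with
$$\sum_{j\in A}a_j\le2d,\qquad \Pr(M=0)\le\mu(y^0)-\frac{\delta}{2N}.\tag{4}$$
For the second inequality, $\Pr(M=0)\le\delta/(3N)$ is sufficient. There are three cases.

- There are at least $d$ large indices. Let $A$ consist of $d$ of them. The zero pattern is the least probable one, and at least $2^d-N\ge3N$ patterns do not occur on $U$. So $\Pr(M=0)\le\delta/(3N)$.
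- There are fewer than $d$ large indices and $\sum_{j=1}^ka_j\le2d$. Take all indices. Then $\Pr(M=0)=\theta(y^0)$.
- In the remaining case, choose $A$ with $2d-1<\sum_Aa_j\le2d$. Its small indices contribute more than $d$ to this sum, so every pattern has probability at most $e^{-d}\le1/(4N)$. Hence $\delta\ge3/4$ and $\Pr(M=0)\le\delta/(3N)$.

Order the patterns by decreasing probability, breaking ties in favour of fewer ones. The first $N$ have total probability at least $1-\delta$. A pattern with $M\ge2d$ has at least $d$ ones at small indices. Changing any nonempty subset of these to zero gives an earlier pattern, so at least $2^d-1\ge N$ patterns precede it. Therefore $\Pr(M\ge2d)\le\delta$.

Now reveal the $z_j$, $j\in A$, until $2d$ ones have appeared. The unrevealed ones are independent, with $1\le\mathbb E4^{z_j}\le e^{3a_j}$. This gives
$$\mathbb E\big[4^M\mathbf 1[M\ge2d]\big]\le\delta\,4^{2d}e^{6d}\le2^{13d}\delta.\tag{5}$$

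*Step 3: a test function.* With sums over the sets $B\subseteq A$ of size at most $14d$, define
$$\varphi=\sum_B(-1)^{|B|}\prod_{j\in B}z_j,\qquad\psi=\sum_B(-1)^{|B|}\prod_{j\in B}\frac{z_j-(1-\epsilon)a_j}{\epsilon}.$$
Then $T\psi=\varphi$. We have $\varphi=1$ if $M=0$, and $\varphi=\binom{M-1}{14d}$ otherwise. So $\varphi$ is nonnegative, vanishes for $1\le M\le14d$, and is at most $2^M\le2^{-14d}4^M$ for larger $M$. By (4) and (5),
$$\mathbb E\varphi\le\Pr(M=0)+2^{-d}\delta\le\mu(y^0)-\frac\delta{4N}.\tag{6}$$

Also,
$$|\psi|\le\epsilon^{-14d}\prod_{j\in A}\big(1+\max(z_j,a_j)\big)\le\epsilon^{-14d}e^{2d}2^M.$$
Bound $2^M$ directly where $M<2d$, and use (5) and the Cauchy-Schwarz inequality elsewhere. For every function $g$ we obtain
$$|\langle g,\psi\rangle|\le\epsilon^{-14d}e^{2d}\big(2^{2d}\|g\|_1+2^{13d/2}\sqrt\delta\,\|g\|_2\big)\le\epsilon^{-24d}\big(\|g\|_1+\sqrt\delta\,\|g\|_2\big).\tag{7}$$

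*Step 4: bounding $\gamma$.* If $2N\gamma\ge\delta$, then $\gamma\ge\delta\epsilon^d$ and we are done. Assume $2N\gamma<\delta$. The set $H=\{y:\mu(y)>2\gamma\}$ then contains $y^0$. Put
$$\beta=\mu(U\setminus H)\le2\gamma(N-|H|),\qquad g=T(f\mathbf 1_H-1).$$
We have $\mathbb Eg=-\beta$, and $g(y)\le F(y)-1\le\gamma K(y,y)$ for $y\in U$.

For $y\in H$,
$$\mu(y)K(y,y)\le F(y)\le1+\gamma K(y,y)\le1+\tfrac12\mu(y)K(y,y).$$
Thus $\mu(y)K(y,y)\le2$, and so $\mu(y)g(y)\le2\gamma$. Because the eigenvalues of $T$ lie in $(0,1]$,
$$\|g\|_2^2\le\langle f\mathbf 1_H-1,g\rangle=\sum_{y\in H}\mu(y)g(y)+\beta\le2N\gamma.$$

On $U$ we have $\theta(y)g(y)\le\gamma$, and the complement of $U$ has probability at most $\delta$. So the positive part of $g$ satisfies $\mathbb Eg_+\le N\gamma+\sqrt\delta\,\|g\|_2$. Put $s=\sqrt{2N\gamma\delta}\ge2N\gamma$. Then $\sqrt\delta\,\|g\|_2\le s$ and $\|g\|_1=2\mathbb Eg_++\beta\le4s$. By (6) and (7),
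$$\frac\delta{4N}\le\mu(y^0)-\mathbb E\varphi\le\langle f\mathbf 1_H-1,\varphi\rangle=\langle g,\psi\rangle\le5s\,\epsilon^{-24d}.$$
Hence $\gamma\ge\delta\epsilon^{48d}/(800N^3)$. Since $800N^3\le2^{5d}$, this proves (a).

*Step 5: part (b).* If $LC$ is positive, then $\mu_i=\theta_i$ would make $q/p$ constant on $X$, and so $q=p$. If $LC$ has fitted weights, then $q=\sum_iw_i\mu_i$. By convexity, $\sum_in_iTV(\mu_i,\theta_i)^2\ge n\,TV(q,p)^2$. Apply (a) to the largest term. ■

So, for a non-maximal model with fitted weights, a split increases the BIC score as soon as
$$\frac n{\ln n}>\frac{m(r+1)}{2\,TV(q,p)^2\,\epsilon^{107d}}.$$

### 2.3 Theoretical Properties of Even Splitting

Call $LC$ *admissible* for $\mathbf D$ if at least one of the following holds:

- $S=X$ and $LC$ has fitted weights;
- $S=X$ and $LC$ is positive;
- $LC$ has fitted weights and $m(r+1)\le N-4$.

The model may depend on the data in any way.

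**Theorem 2** *For every $S\subseteq X$ with $|S|=N$, there is a semialgebraic cone $Z\subseteq\mathbb R^S$ of dimension at most $N-3$ with the following property. If $\mathbf D$ has record set $S$ and its count vector is not in $Z$, then every admissible model with non-maximal log-likelihood has, for every $\epsilon$, an even $\epsilon$-split with positive gain.*

*If $\mathbf D$ consists of the first $n$ independent draws from any fixed distribution with support $S$, this conclusion holds with probability $1-O(n^{-3/2})$. With probability 1, it holds for all sufficiently large $n$.*

We use the following standard facts [11, Chapters 2–4, 6, 7].

- Sets defined by first-order formulas in polynomial inequalities are semialgebraic.
- A semialgebraic family of nonempty sets has a semialgebraic choice function.
- A semialgebraic map does not increase dimension. Its domain is a finite union of connected semialgebraic $C^1$ manifolds on which it is $C^1$.
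- A semialgebraic set of codimension at least three is a finite union of cells, on each of which three coordinates are functions of the coordinates preceding them.

**Proof.** Call an admissible, non-maximal model *bad* if, for some $\epsilon$, no even $\epsilon$-split has positive gain. We show that the count vectors having a bad model lie in finitely many semialgebraic cones of dimension at most $N-3$. Below, $e,e',e_1,\dots$ denote state indicators.

*Step 1: pairwise marginals.* This step is the argument of [6]. If $\theta_i$ is replaced by a distribution $\theta_i(1+tu)$, the derivative of the log-likelihood at $t=0$ is $n_i\sum\mu_iu$.

Suppose $\mu_i$ and $\theta_i$ differ on one variable. Let $1+u$ be the ratio of their marginals on that variable, and use $\theta_i(1+tu)$ for both halves. The derivative is positive.

Suppose instead that these marginals all agree, but the marginals on some pair of variables differ. Then $\sum\mu_i\tilde e\tilde e'\ne0$ for some centred state indicators $\tilde e,\tilde e'$ of those two variables. The product distributions
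$$\theta_i\big(1\pm\sqrt{|t|}\,\tilde e\big)\big(1\pm\operatorname{sgn}(t)\sqrt{|t|}\,\tilde e'\big)$$
have average $\theta_i(1+t\tilde e\tilde e')$, so a small $t$ of suitable sign gives a positive gain.

A bad model therefore satisfies
$$\sum_X(\mu_i-\theta_i)\,ee'=0\quad\text{for all }i,e,e'.\tag{8}$$

*Step 2: a fact from linear algebra.* Let $V_0\subseteq\mathbb R^S$ be a space of functions with no common zero, and let $V_{a+1}$ be spanned by the products $eu$ with $u\in V_a$. These spaces increase, since the indicators of one variable sum to 1. Also $V_k=\mathbb R^S$. We claim that
$$\dim V_1\le\dim V_0+2\quad\Longrightarrow\quad V_2=\mathbb R^S\ \text{ and }\ \dim V_1\ge N-1.\tag{9}$$

Suppose $e_1e_2e_3u\notin V_2$ for some $u\in V_0$. If $\sum_{a=1}^3\alpha_ae_au\in V_0$, multiply by $e_2e_3$ and use $e_a^2=e_a$. This gives $\alpha_1e_1e_2e_3u\in V_2$, so $\alpha_1=0$. Likewise $\alpha_2=\alpha_3=0$, which contradicts the hypothesis of (9). Hence $V_3=V_2$. The sequence is then constant from $V_2$ on, so $V_2=\mathbb R^S$.

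If $V_1\ne V_2$, choose $u\in V_0$ with $e_1e_2u\notin V_1$. By the same argument, $e_1u$ and $e_2u$ are independent modulo $V_0$, so they span $V_1/V_0$. Thus $V_2/V_1$ is spanned by the functions $e_1(eu)$ and $e_2(eu)$. Expressing $eu$ modulo $V_0$ through $e_1u$ and $e_2u$ shows that each of these is a multiple of $e_1e_2u$ modulo $V_1$. This proves (9).

*Step 3: fitted weights.* Extend each $\rho\in\mathbb R^S$ by zero to $X$. Call a product distribution $\theta$ *flat* for $\rho$ if
$$\sum_X(\rho-1)\,ee'\theta=0\quad\text{for all }e,e'.\tag{10}$$
Let $V_0(\rho)$ be spanned by the restrictions to $S$ of the flat distributions, and define $V_1(\rho),V_2(\rho)$ as in Step 2. Let $\Sigma$ be the semialgebraic set of those $\rho$ that are not identically 1 on $X$ and for which $V_0(\rho)$ has no common zero.

For a bad model with fitted weights, take $\rho=q/p$ on $S$. Then $\mu_i=\rho\theta_i$, so all $\theta_i$ are flat by (8). Hence $\rho\in\Sigma$, and the count vector is $\rho u$ with $u=np|_S\in V_0(\rho)$.

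Partition $\Sigma$ into finitely many semialgebraic $C^1$ manifolds $\Gamma$ as follows. On each, $v=\dim V_0(\rho)$ is constant, and a basis of $V_0(\rho)$ is given by $v$ flat distributions that are $C^1$ functions of $\rho$ and have constant supports.

Along a curve in $\Gamma$, the derivative $\dot\theta$ of such a distribution is $\theta$ times a linear combination of state indicators. Differentiate (10) with $e'=e$. The term containing $\dot\theta$ vanishes by (10) itself, which leaves $\sum_S\dot\rho\,e\theta=0$. Thus every tangent vector of $\Gamma$ at $\rho$ is orthogonal to $V_1(\rho)$, and
$$\dim\Gamma\le N-\dim V_1(\rho).$$

If $\dim V_1(\rho)\ge v+3$ at some point of $\Gamma$, then the cone $\{\rho u:\rho\in\Gamma,\ u\in V_0(\rho)\}$ has dimension at most $N-3$. We include it in $Z$.

Otherwise (9) applies. For $S=X$ this is impossible, because $\rho-1$ is nonzero and orthogonal to $V_2(\rho)$. For $S\ne X$ it gives $\dim\Gamma\le1$. In that case admissibility requires $m(r+1)\le N-4$, and the positive multiples $u$ of the restrictions to $S$ of such mixtures form a set of dimension at most $N-4$. The corresponding products $\rho u$ form a cone of dimension at most $N-3$, which we include in $Z$.

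*Step 4: positive models with arbitrary weights.* Here $S=X$. Associate with $\rho\in\mathbb R^X$ the polynomial $G_\rho(\theta)=\sum_X\rho\theta$ in the $r$ free parameters of a product distribution. This identifies $\mathbb R^X$ with the space of polynomials that are affine in each factor. Constant vectors correspond to constant polynomials.

In this step, call a positive $\theta$ flat if all first and second derivatives of $G_\rho$ vanish at $\theta$, and let $V(\rho)$ be the span of the flat distributions. For a bad positive model, let $\rho$ be $q/p$ rescaled to have sum 1. This vector is not constant, and $\mu_i=\rho\theta_i/G_\rho(\theta_i)$. The first and second derivatives of $G_\rho$ at $\theta_i$ are linear combinations of the sums $\sum\rho\theta_i\tilde e$ and $\sum\rho\theta_i\tilde e\tilde e'$, with $\tilde e,\tilde e'$ centred indicators of different variables. These vanish by (8). So the count vector is again $\rho u$ with $u\in V(\rho)$.

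Partition the set of nonconstant $\rho$ with sum 1 and $V(\rho)\ne0$ into manifolds $\Gamma$, each with a $C^1$ basis of flat distributions $\theta^1,\dots,\theta^v$. It suffices to show $\dim\Gamma\le N-v-3$. Differentiating $\nabla G_\rho(\theta^l)=0$ along $\Gamma$, and using that the Hessian vanishes, gives
$$\nabla G_{\dot\rho}(\theta^l)=0,\qquad l=1,\dots,v.\tag{11}$$

Fix $\rho\in\Gamma$. The polynomials of our space that vanish at all $\theta^l$ form a subspace $W$ of dimension $N-v$. Let $t$ be the least positive order of a derivative of $G_\rho$ that is nonzero at some $\theta^l$. Say $\partial_1\cdots\partial_tG_\rho(c)\ne0$, where $c$ is that point. Then $t\ge3$, and the $\partial_a$ act on different factors.

Omitting one $\partial_a$ at a time gives $t$ polynomials in $W$. Their gradients at $c$ are independent, because applying $\partial_b$ to the $a$-th polynomial gives a nonzero value at $c$ exactly when $b=a$. So $W'=\{P\in W:\nabla P(c)=0\}$ has dimension at most $N-v-3$.

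The operator $P\mapsto(\theta-c)\cdot\nabla P$ multiplies each monomial in $\theta-c$ by its degree. It therefore preserves our space and the gradient at $c$, and its kernel consists of the constants. By (11), it sends each $G_{\dot\rho}$ into $W'$. It is injective on the tangent space, since $\sum\dot\rho=0$. Hence $\dim\Gamma\le N-v-3$, which completes the construction of $Z$.

*Step 5: sampling.* List the records of $S$ in a fixed order, and let $\pi>0$ be the probability of the last one. Since $Z$ is a cone, the first $N-1$ coordinates of its vectors of sum 1 form a set of codimension at least three in $\mathbb R^{N-1}$. For the frequencies to lie in a given cell of this set, three counts must take values determined by $n$ and the preceding counts.

Given the preceding counts, each of the first $N-1$ counts is binomial, with a fixed success probability in $(0,1)$. While at least $n\pi/2$ trials remain, it takes any specified value with probability $O(n^{-1/2})$. The probability that fewer trials ever remain, or that a record of $S$ is missing, is exponentially small. Summing over the cells bounds the failure probability by $O(n^{-3/2})$. This is summable, so the last claim follows from the Borel-Cantelli lemma. ■

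So the words "with probability 1" in [6] can be given a literal meaning for admissible models. The sampling distribution need not be generic.

### 2.4 Algorithm for Finding a Split

The algorithm *RecordSplit* in Figure 1 uses $O(mN^2k)$ arithmetic operations. By (3) and the lower bound on $\gamma$, it attains the gains stated in Theorem 1. It does not have to find out which variables are dependent.

> 1. For each component $h_i$ with $n_i>0$ and each record $y$ with $\mu_i(y)>0$, compute $\gamma(y)$ from (1). Call it $\gamma_i(y)$.
> 2. Among the pairs with $\gamma_i(y)>0$, choose one that maximizes $n_i\gamma_i(y)^2$. If there is none, stop.
> 3. For this pair, transfer the fraction $\gamma_i(y)/(2K(y,y))$ of the weight of $h_i$ to the new component $\theta^y$.

Figure 1: Algorithm *RecordSplit*

## 3 Results for Parity Data

Let $X=\{-1,1\}^k$, $\chi_A(x)=\prod_{j\in A}x_j$ and $\chi=\chi_{[k]}$, where $[k]=\{1,\dots,k\}$. A product distribution is determined by its mean vector, and an $\epsilon$-split changes each mean by at most $2\epsilon$.

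**Theorem 3**

*(a) Let $k\ge3$ and $q=2^{-k}(1+\tau\chi)$, with $\tau\in(0,1/2]$ rational. Let $LC$ be the uniform distribution, which is the best one-component model. Then every $\epsilon$-split has gain at most*
$$256\,n\,TV(q,p)^2\,(8\epsilon)^{2\log_2N-4}.$$

*(b) In (a), take $k=3$ and $\tau=1/11$, as for 44 records with counts 6 where $\chi=1$ and 5 where $\chi=-1$. Then no even split has positive gain.*

*(c) Let $k=9$, and draw records independently and uniformly from $S=\{\chi=1\}$. With probability 1, for all large $n$, there are a positive non-maximal model with fitted weights and an $\epsilon$ such that no even $\epsilon$-split has positive gain.*

**Proof.** For (a) and (b), let $p^*$ be the distribution after the split. We may assume that it is positive. Put $b_A=\sum p^*\chi_A$, $\eta=\max_{1\le|A|\le2}|b_A|\le1$ and $t=p^*/p-1$. Since $t-\ln(1+t)\ge0$, Pinsker's inequality $KL\ge2\,TV^2$ gives
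$$\frac{\text{gain}}n=\tau b_{[k]}-\sum p\,(1+\tau\chi)\big(t-\ln(1+t)\big)\le\tau b_{[k]}-(1-\tau)KL(p\|p^*)\le\tau b_{[k]}-\frac{1-\tau}2\eta^2.\tag{12}$$

Write the mean vector of a random component of $p^*$ as $s+\xi v$, where $\xi=1-\lambda$ with probability $\lambda$ and $\xi=-\lambda$ otherwise. Then $|s_j|\le\min(\eta,2\epsilon)$ and $|v_j|\le4\epsilon$. For $j\ne l$ we have $\mathbb E\xi^2\,|v_jv_l|=|b_{jl}-s_js_l|\le2\eta$. In the expansion
$$b_{[k]}=\sum_{B\subseteq[k]}\mathbb E\xi^{|B|}\prod_{j\in B}v_j\prod_{j\notin B}s_j,$$
the terms with $|B|=1$ vanish. As $|\xi|\le1$, each other term has absolute value at most $2\eta(4\epsilon)^{k-2}$. So (12) is at most
$$8\tau\eta(8\epsilon)^{k-2}-\eta^2/4\le64\tau^2(8\epsilon)^{2k-4}.$$
Since $TV(q,p)=\tau/2$ and $N=2^k$, this proves (a).

For an even split, $\mathbb E\xi^3=0$. When $k=3$, this gives
$$b_{123}=b_1b_{23}+b_2b_{13}+b_3b_{12}-2b_1b_2b_3\le5\eta^2.$$
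With $\tau=1/11$, the right side of (12) is at most zero. This proves (b).

For (c), the functions $\chi_A$ with $|A|\le4$ form an orthonormal basis under the uniform distribution on $S$. Let $\alpha_A=\sum q\chi_A$ and
$$p=2^{-9}\Big(1+\sum_{1\le|A|\le4}\alpha_A\chi_A\Big).$$
Then $q=(1+\chi)p$, and these $\alpha_A$ tend to zero almost surely.

The distribution $2^{-9}(1\pm2^{-|A|}\chi_A)$ is the uniform mixture of the product distributions with means zero outside $A$ and means $\pm1/2$ on $A$ whose product has the prescribed sign. So, once $\sum2^{|A|}|\alpha_A|<1$, the distribution $p$ is a mixture of these and the uniform distribution. It is thus given by a positive model in which every component has at least five zero means. The weights are fitted, because $\sum(1+\chi)\theta_i=1$, and clearly $p\ne q$.

Split a component with weight $w$ and mean vector $u$ evenly into $u+s\pm v$, so that $|s_j\pm v_j|\le2\epsilon$. Let $w\Delta$ be the change in $p$, and put $\Delta_A=\sum_X\Delta\chi_A$. Now let $\eta$ be the largest of the numbers $|s_j|$ and $|v_jv_l|$, $j\ne l$. From $\Delta_j=s_j$ and $|\Delta_{jl}-v_jv_l|\le|s_j|+|s_l|$, some $A$ with $1\le|A|\le2$ has $|\Delta_A|\ge\eta/3$.

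A product of two factors $s_j\pm v_j$ with different indices has absolute value at most $4\eta$. The complement $A^c$ contains at least three indices with $u_j=0$, and $[9]$ contains at least five. Hence
$$|\Delta_{A^c}|\le8\epsilon\eta,\qquad|\Delta_{[9]}|\le32\epsilon\eta^2.$$
Since $\sum_S\Delta\chi_A=(\Delta_A+\Delta_{A^c})/2$, for small $\epsilon$ we have $\sum_S\Delta^2\ge c\eta^2$ with an absolute constant $c>0$.

Finally, $w\Delta/p$ is bounded. So for some $c'>0$ depending only on the model,
$$\frac{\text{gain}}n=\sum_Sq\ln\Big(1+\frac{w\Delta}p\Big)\le w\Delta_{[9]}-c'\sum_S\Delta^2\le(32\epsilon-cc')\eta^2.$$
This is at most zero for small $\epsilon$. ■

## 4 Discussion

For positive models and for models with fitted weights, dependence of any order within a component can be turned into a likelihood gain by one small split. By Theorem 3(a), neither the square of the misfit nor the logarithmic order of the exponent in Theorem 1 can be improved. The constant 107 has not been optimized, and for a given data set the computable bound (3) is at least as strong.

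Equal weights are a real restriction. Theorem 3(b) shows that they fail on a data set of 44 records, which has positive probability under every positive sampling distribution. So the statement of [6] cannot hold with probability 1 at every fixed sample size. Theorem 3(c) shows that, for tables with empty cells, it can fail almost surely unless the size of the model is restricted. Theorem 2 gives conditions under which it is true.

Our results concern one split, complete data and the likelihood without a prior. They do not show that repeated splitting reaches the best model with a given number of components. It remains to determine the best constant in the exponent, and to obtain a corresponding bound for data with missing values.
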